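\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\col}[2]{\begin{pmatrix}#1\\#2\end{pmatrix}}
\newcommand{\row}[2]{\begin{pmatrix}#1&#2\end{pmatrix}}

\begin{document}

\title{A short proof of the extremal solution theorem for a class of complex nonsymmetric algebraic Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dong, Li and Liu, extending a theorem of Liu and Xue, showed that a complex nonsymmetric algebraic Riccati equation whose $\omega$-comparison matrix has positive row sums has exactly one extremal solution. They also showed that it is the only solution dominated by the minimal nonnegative solution of a real comparison equation. We give a short self-contained proof of their theorem. After a scaling and a diagonal shift, the equation becomes the fixed-point problem of an explicit quadratic map that sends the unit ball of the row-sum norm into a smaller ball. This one estimate solves the complex equation and the comparison equation together. The proof needs no theory of M-matrices or of their Riccati equations, no Kronecker products and no topological fixed-point theorem.

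\medskip
\noindent\emph{Keywords}: nonsymmetric algebraic Riccati equation; $\omega$-comparison matrix; extremal solution; fixed-point iteration.
\end{abstract}

\section{Introduction}

We consider the complex nonsymmetric algebraic Riccati equation (NARE)
\begin{equation}\label{nare}
XCX-XD-AX+B=0
\end{equation}
for $X\in\mathbb{C}^{m\times n}$, together with its dual
\begin{equation}\label{dual}
YBY-YA-DY+C=0
\end{equation}
for $Y\in\mathbb{C}^{n\times m}$. The coefficients $A$, $B$, $C$, $D$ have sizes $m\times m$, $m\times n$, $n\times m$, $n\times n$, and we collect them in
\[
H=\begin{pmatrix}D&-C\\B&-A\end{pmatrix},\qquad
Q=\begin{pmatrix}D&-C\\-B&A\end{pmatrix}.
\]

Our notation is as follows. The entries of a matrix $M$ are $[M]_{ij}$, the matrix of their moduli is $|M|$, and inequalities between real matrices are entrywise. We write $\one$ for a vector of ones and ${\rm j}$ for the imaginary unit. The only norm used is the row-sum norm $\|M\|=\max_i\sum_j|[M]_{ij}|$. It is submultiplicative, also for rectangular factors, and $|M|\le M'$ implies $\|M\|\le\|M'\|$. Its closed unit ball in $\mathbb{C}^{m\times n}$ is $\mathbb{B}$. The $k$th iterate of a map $F$ is $F^k$. Throughout, $\omega\in[0,1]$ is fixed, and
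\[
\Pi_\omega=\{z\in\mathbb{C}:\ \omega\,{\rm Re}(z)+(1-\omega)\,{\rm Im}(z)>0\}.
\]
\citet{DLL18} call this open half-plane the upper right of the line $L(z_\omega,0)$. The next two definitions are theirs.

\begin{definition}
The \emph{$\omega$-comparison matrix} of $Q$ is the real matrix $Q_\omega$ with
\[
[Q_\omega]_{ii}=\omega\,{\rm Re}([Q]_{ii})+(1-\omega)\,{\rm Im}([Q]_{ii}),\qquad
[Q_\omega]_{ij}=-|[Q]_{ij}|\quad(i\ne j).
\]
\end{definition}

\begin{definition}
A solution $X$ of \eqref{nare} is \emph{extremal} if every eigenvalue of $D-CX$ lies in $\Pi_\omega$. A solution $Y$ of \eqref{dual} is \emph{extremal} if every eigenvalue of $A-BY$ lies in $\Pi_\omega$.
\end{definition}

By a nonsingular M-matrix we mean a real square matrix $M$ with nonpositive off-diagonal entries and $Mu>0$ for some $u>0$. The class $\mathbb{H}^\omega$ consists of the NAREs for which $Q_\omega$ is such a matrix.

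When $Q$ itself is a nonsingular M-matrix, \citet{Guo01} obtained the minimal nonnegative solution of \eqref{nare} by a monotone iteration; see also \citet[Lemma 1]{Guo13}. \citet{Guo07} treated H-matrices whose diagonal is positive or negative. \citet{LX12} proved the existence and uniqueness of the extremal solution for $\omega=1$ and $Q_1\one>0$. \citet[Theorem 3.1]{DLL18} extended this to every $\omega\in[0,1]$ with $Q_\omega\one>0$; see also \citet{DLL21}. That theorem underlies their analysis of numerical methods, and it is the result we reprove.

The proof of \citet{DLL18}, which they model on that of \citet{LX12}, reaches a solution in three stages. It first takes from the M-matrix theory the minimal nonnegative solution $\wt\Phi$ of a comparison equation, along with the inequality $(\wt D-\wt C\wt\Phi)\one>0$. It next inverts the Sylvester operator $\Upsilon(X)=AX+XD$ in Kronecker form, and bounds the inverse by a comparison lemma for M-matrices. It then needs a second existence argument, for which it refers to \citet{LX12}, to find a fixed point of $X\mapsto\Upsilon^{-1}(XCX+B)$ in the set $|X|\le\wt\Phi$. One can reduce to $\omega=1$ by multiplying the equation by a scalar, but this removes none of the three stages.

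We replace all three by working in the ball $\mathbb{B}$, which does not depend on $\wt\Phi$. For a suitable splitting of $Q$, submultiplicativity alone shows that the fixed-point map sends $\mathbb{B}$ strictly inside itself. Existence and uniqueness in $\mathbb{B}$ follow at once, for the complex and the real equation alike, and $|\Phi|\le\wt\Phi$ comes out as a consequence. Beyond basic linear algebra, we quote only Gershgorin's inclusion theorem and the maximum modulus principle for scalar polynomials.

Several ingredients are borrowed. Lemma \ref{fix} is a special case of the fixed-point theorem of \citet{EH70}; we claim no novelty for it, and prove it directly by a Schwarz-lemma argument. The shift in Lemma \ref{split} is the uniformization device for Markov chains, which is familiar in the study of fluid queues \citep[see, e.g.,][]{BNP18}. Multiplication of a NARE by a complex scalar is used to speed up doubling algorithms by \citet{GLX15} and \citet[Section 6.4]{DLL18}. Our last two steps are shortened forms of the Gershgorin and invariant-subspace arguments in the earlier proof.

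Section 2 contains the two lemmas. Section 3 states and proves the theorem, and Section 4 concludes.

\section{Preliminary lemmas}

A map $F:\mathbb{C}^{m\times n}\to\mathbb{C}^{m\times n}$ is \emph{polynomial} if each entry of $F(X)$ is a complex polynomial in the entries of $X$.

\begin{lemma}\label{fix}
Let $0<\theta<1$, and let $F$ be a polynomial map with $\|F(X)\|\le\theta$ for all $X\in\mathbb{B}$. Then $F$ has exactly one fixed point in $\mathbb{B}$, and $F^k(X)$ converges to it for every $X\in\mathbb{B}$.
\end{lemma}

\begin{proof}
For $X,Y\in\mathbb{B}$, iterate the map $zF$, where $z$ is a complex variable, and put
\[
p_k(z)=(zF)^k(X)-(zF)^k(Y).
\]
The entries of $p_k$ are polynomials in $z$. They are divisible by $z^k$, by induction, because $F$ preserves congruences modulo $z^k$ and each step supplies one more factor $z$. For $|z|=1/\theta$ the map $zF$ sends $\mathbb{B}$ into $\mathbb{B}$, so $\|p_k(z)\|\le2$. The maximum modulus principle, applied to the entries of $p_k(z)/z^k$, gives at $z=1$
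\begin{equation}\label{rate}
\bigl|[F^k(X)-F^k(Y)]_{ij}\bigr|\le2\theta^k\qquad\text{for all }i,j,k.
\end{equation}
Taking $Y=F^l(X)$ shows that $\{F^k(X)\}$ is a Cauchy sequence, and its limit is a fixed point in $\mathbb{B}$. Taking $X$ and $Y$ to be fixed points gives uniqueness.
\end{proof}

\begin{lemma}\label{split}
Let $\wt Q$ be a real matrix with $\wt Q\le Q_\omega$ and $\wt Q\one>0$. Choose $c>\max_i[\wt Q]_{ii}$, and put
\[
\chi=\frac{\omega-{\rm j}(1-\omega)}{c},\qquad P=I-\frac{1}{c}\,\wt Q.
\]
Then $c>0$, $0<\|P\|<1$, and there is a splitting $\chi Q=\Lambda-N$ such that
\[
\Lambda={\rm diag}(\lambda_1,\dots,\lambda_{n+m}),\qquad {\rm Re}(\lambda_i)\ge1,\qquad |N|\le P.
\]
\end{lemma}

\begin{proof}
The off-diagonal entries of $\wt Q$ are nonpositive and its row sums are positive, so its diagonal is positive and $c>0$. Hence $P\ge0$ and $0<P\one<\one$, which gives $0<\|P\|<1$. Set $\lambda_i=\chi[Q]_{ii}+[P]_{ii}$ and $N=\Lambda-\chi Q$. Then $[N]_{ii}=[P]_{ii}$, and since $|\chi|\le1/c$,
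\[
|[N]_{ij}|\le\frac{|[Q]_{ij}|}{c}\le[P]_{ij}\quad(i\ne j).
\]
Finally, ${\rm Re}(\lambda_i)=1+([Q_\omega]_{ii}-[\wt Q]_{ii})/c\ge1$.
\end{proof}

\section{Existence and uniqueness of the extremal solution in class $\mathbb{H}^\omega$}

The two inequalities assumed below imply that $\wt Q$ and $Q_\omega$ are nonsingular M-matrices and that $Q_\omega\one>0$. They are therefore equivalent to the hypotheses of \citet[Theorem 3.1]{DLL18}.

\begin{theorem}\label{main}
Let $\omega\in[0,1]$, and let
\[
\wt Q=\begin{pmatrix}\wt D&-\wt C\\-\wt B&\wt A\end{pmatrix}
\]
be a real matrix, partitioned like $Q$, with $\wt Q\le Q_\omega$ and $\wt Q\one>0$. Then the comparison equations
\begin{align}
X\wt CX-X\wt D-\wt AX+\wt B&=0,\label{cnare}\\
Y\wt BY-Y\wt A-\wt DY+\wt C&=0\label{cdual}
\end{align}
have minimal nonnegative solutions $\wt\Phi$ and $\wt\Psi$, and the following statements hold.

1. Exactly one solution $\Phi$ of \eqref{nare} satisfies $|\Phi|\le\wt\Phi$. The diagonal entries and the eigenvalues of $D-C\Phi$ lie in $\Pi_\omega$; in particular, $D-C\Phi$ is nonsingular and $\Phi$ is extremal. No other solution of \eqref{nare} is extremal.

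2. Exactly one solution $\Psi$ of \eqref{dual} satisfies $|\Psi|\le\wt\Psi$. The diagonal entries and the eigenvalues of $A-B\Psi$ lie in $\Pi_\omega$; in particular, $A-B\Psi$ is nonsingular and $\Psi$ is extremal. No other solution of \eqref{dual} is extremal.
\end{theorem}

\begin{proof}
Interchanging the two block rows and the two block columns of $Q$ and $\wt Q$ preserves the hypotheses and exchanges each equation with its dual. So each of the four steps below, once proved for \eqref{nare} and \eqref{cnare}, also holds for \eqref{dual} and \eqref{cdual}. Take $c,\chi,P,\Lambda,N$ from Lemma \ref{split}, and put $\theta=\|P\|$.

\medskip
(i) \emph{Each equation has exactly one solution in $\mathbb{B}$.} Equation \eqref{nare} can be written as
\[
\row{X}{I_m}Q\col{I_n}{X}=0,
\]
and \eqref{cnare} has the same form with $\wt Q$. Substituting $\chi Q=\Lambda-N$ and $\wt Q/c=I-P$, we see that the two equations are equivalent to $X=F(X)$ and $X=\wt F(X)$, respectively, where
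\begin{equation}\label{maps}
[F(X)]_{ij}=\frac{1}{\lambda_{n+i}+\lambda_j}\left[\row{X}{I_m}N\col{I_n}{X}\right]_{ij},\qquad
\wt F(X)=\frac12\row{X}{I_m}P\col{I_n}{X}.
\end{equation}
Since $|\lambda_{n+i}+\lambda_j|\ge2$ and $|N|\le P$, the triangle inequality gives
\begin{equation}\label{dom}
|X|\le Z\quad\Longrightarrow\quad |F(X)|\le\wt F(Z)\ \text{ and }\ |\wt F(X)|\le\wt F(Z).
\end{equation}
Hence, for $X\in\mathbb{B}$, both $\|F(X)\|$ and $\|\wt F(X)\|$ are at most
\[
\|\wt F(|X|)\|\le\frac12\,\bigl\|\row{|X|}{I_m}\bigr\|\;\|P\|\;\left\|\col{I_n}{|X|}\right\|
\le\frac12\cdot2\cdot\theta\cdot1=\theta.
\]
By Lemma \ref{fix}, equations \eqref{nare} and \eqref{cnare} each have exactly one solution in $\mathbb{B}$. We denote these by
\[
\Phi=\lim_{k\to\infty}F^k(0),\qquad \wt\Phi=\lim_{k\to\infty}\wt F^k(0).
\]

(ii) \emph{Comparison.} By \eqref{dom} and induction, $|F^k(0)|\le\wt F^k(0)$ for all $k$. Hence $|\Phi|\le\wt\Phi$, and in particular $\wt\Phi\ge0$. In the same way, any nonnegative solution $Z=\wt F(Z)$ of \eqref{cnare} satisfies $\wt F^k(0)\le Z$ for all $k$. So $\wt\Phi$ is the minimal nonnegative solution. Any solution of \eqref{nare} with $|X|\le\wt\Phi$ lies in $\mathbb{B}$, and therefore equals $\Phi$.

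\medskip
(iii) \emph{The diagonal and the spectrum of $D-C\Phi$.} The first block row of $\chi Q=\Lambda-N$ gives
\[
\chi(D-C\Phi)={\rm diag}(\lambda_1,\dots,\lambda_n)-E,\qquad
E=\row{I_n}{0}N\col{I_n}{\Phi},\qquad \|E\|\le\theta.
\]
The $i$th Gershgorin disc of $\chi(D-C\Phi)$ thus lies in the disc $|z-\lambda_i|\le\theta$, on which ${\rm Re}(z)\ge1-\theta>0$. The Gershgorin discs contain all diagonal entries and all eigenvalues. Since $\Pi_\omega=\{z:{\rm Re}(\chi z)>0\}$, the diagonal entries and the eigenvalues of $D-C\Phi$ lie in $\Pi_\omega$.

\medskip
(iv) \emph{No other solution is extremal.} Let $\Psi$ be the extremal solution of \eqref{dual} provided by steps (i)--(iii), and let $X$ be any extremal solution of \eqref{nare}. The two equations say that
\[
H\col{\Psi}{I_m}=-\col{\Psi}{I_m}(A-B\Psi),\qquad
H\col{I_n}{X}=\col{I_n}{X}(D-CX).
\]
Let $V$ be the sum of the generalized eigenspaces of $H$ for its eigenvalues in $\Pi_\omega$. By the first identity, $H$ has at least $m$ eigenvalues outside $\Pi_\omega$, counted with multiplicity, so $\dim V\le n$. By the second, the $n$-dimensional graph $\{(x,Xx):x\in\mathbb{C}^n\}$ lies in $V$, so it equals $V$. All extremal solutions therefore have the same graph, and $X=\Phi$.
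\end{proof}

\begin{remark}
1. Under the hypotheses of Theorem \ref{main}, the proof also shows that $\Phi$ is the only solution of \eqref{nare} with $\|X\|\le1$. Moreover, by \eqref{rate}, the iteration $X_{k+1}=F(X_k)$ defined by \eqref{maps} satisfies, for every $X_0\in\mathbb{B}$,
\[
\max_{i,j}\bigl|[X_k-\Phi]_{ij}\bigr|\le2\theta^k,\qquad \theta=1-\frac1c\min_i[\wt Q\one]_i.
\]

2. The usual diagonal scaling extends Theorem \ref{main} to every nonsingular M-matrix $\wt Q\le Q_\omega$, and so to the whole class $\mathbb{H}^\omega$. Take $u>0$ with $\wt Qu>0$, and write $U={\rm diag}(u)={\rm diag}(U_1,U_2)$ with $U_1$ of order $n$. The theorem applies to $U^{-1}QU$ and $U^{-1}\wt QU$. This scaling replaces $X$ by $U_2^{-1}XU_1$ and $D-CX$ by $U_1^{-1}(D-CX)U_1$, and acts likewise on the other three equations. It preserves all the entrywise inequalities, diagonal entries and eigenvalues in the conclusions.
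\end{remark}

\section{Conclusions}

We have reproved in full the existence and uniqueness theorem of \citet{DLL18}, under its original hypotheses $\wt Q\le Q_\omega$ and $\wt Q\one>0$. A single norm estimate on the unit ball takes the place of the M-matrix existence theory, the inversion of the Sylvester operator and the separate fixed-point argument for the complex equation. It also yields an iteration with an explicit error bound. The convergence results of that paper for Newton's method, general splittings and doubling algorithms are separate statements and are not treated here.

\end{document}
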